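# Exact representation with narrow leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which maps a deep leaky ReLU network of prescribed width computes exactly on compact sets. If the width $w$ exceeds the input dimension $d_x$, one fixed leaky ReLU yields the same maps as a network whose layers are arbitrary piecewise linear homeomorphisms of $\mathbb R^w$. Consequently, an injective piecewise linear map with output dimension $d_y>d_x$ needs width exactly $d_y$ if it is locally flat, and $d_y+1$ otherwise. For $d_y=d_x+1\ge5$, width $d_y$ suffices for all such maps if and only if the four-dimensional Schoenflies conjecture holds. For stable maps in a range of dimensions, approximability at width $w$ already implies exact representation at width $w$. We also characterize the invertible networks with $w=d_x$ and variable slopes in every dimension. The only obstruction lies in codimension five and is an isotopy class of diffeomorphisms of $S^4$.

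**Keywords:** exact representation, minimal width, leaky ReLU, injective networks, LU-Net, piecewise linear topology

## 1 Introduction

A feedforward neural network (FNN) with leaky ReLU activations computes a piecewise linear (PL) map. Universal approximation theorems describe the closure of the set of maps computed at a given width. This paper describes the set itself.

The closure has been studied in detail. Hanin and Sellke (2017), Park et al. (2021), Cai (2023) and Rochau, Chan and Gottschalk (2024) determined minimal widths for several norms and activations. Duan et al. (2024) approximated flow maps of $\mathbb R^w$ by leaky ReLU networks of width $w$, and Hwang (2023) did the same for diffeomorphisms. Hwang deduced that uniform approximation at width $w$ is a question about embeddings into $\mathbb R^w$. This point of view underlies the recent lower bounds of Chu and Weinkove (2026).

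Less is known about exact representation. Every PL function is a ReLU network (Arora et al., 2018). On a cube and with scalar output, width $d_x+3$ suffices (Hanin, 2019), and so does $d_x+2$ (DeVore et al., 2021). These constructions store the input and compute in additional neurons, so they do not apply at width $\max\{d_x,d_y\}$.

At that width, Rochau et al. (2024) use two one-dimensional facts. Every PL homeomorphism of the line is exactly a width-one network if the slopes may vary, and one fixed slope approximates all others. From these they derive universality results, including those for the normalizing flow LU-Net (Chan et al., 2023). We ask whether both facts have exact versions in higher dimensions. Table 1 lists the answers.

| Reference | Target maps | Activation | Exact width |
|---|---|---|---|
| Hanin (2019) | PL, $d_y=1$ | ReLU | $\le d_x+3$ |
| DeVore et al. (2021) | PL, $d_y=1$ | ReLU | $\le d_x+2$ |
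| Rochau et al. (2024) | PL homeomorphisms of $\mathbb R$ | variable slopes | $1$ |
| Corollary 4 | networks with arbitrary invertible PL layers on $\mathbb R^w$, $w>d_x$ | one slope | $\le w$ |
| Theorems 6, 8 | PL embeddings, $d_x=d_y$ | variable slopes | $d_y$ if no cross section is exotic, else $d_y+1$ |
| Theorem 8 | PL embeddings, $d_x<d_y$ | one slope | $d_y$ if locally flat, else $d_y+1$ |

*Table 1: Exact representation on compact sets.*

**Main contributions.** First, we show that every PL homeomorphism of $\mathbb R^w$ agrees, on any compact polyhedron of lower dimension, with a width-$w$ network that has one fixed slope (Theorem 3). For $w>d_x$, exact representation thereby becomes a question of PL topology alone.

Second, we find the complete obstruction at $w=d_x$ (Theorem 6). It is local and occurs only in codimension five. In particular, the exotic spheres of higher dimensions contribute nothing. This is the main step towards Theorem 3.

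Third, we determine the exact minimal width of every PL embedding of an open convex set (Theorems 6 and 8). Fourth, we give a range of dimensions in which exact representation of stable maps needs no more width than approximation (Theorem 10).

The proofs draw on several classical ideas.

- Smoothing a PL homeomorphism one skeleton at a time, with obstructions given by diffeomorphisms of spheres, is due to Munkres (1960). We need a version in which the smoothing is reached along a path that is continuous in the Lipschitz norm.
- Deformations by moving vertices were studied in the plane by Cairns (1944), Ho (1975) and Bloch et al. (1984), and in dimension three by Bing and Starbird (1978). Their relation to smoothing goes back to Thom and to Kuiper (1965).
- Lemma 16 is a fragmentation argument of the kind used by Epstein (1970).

**Structure of the paper.** Section 2 states the results. Section 3 contains all constructions of networks. Section 4 develops the smoothing procedure. Sections 5 and 6 prove Theorems 6 and 3, and Section 7 proves the remaining statements. Section 8 concludes.

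## 2 Notation and main results

### 2.1 Networks that are wider than their input

**Definition 1.** For $c>0$ let $\sigma_c(t)=t$ if $t\ge0$ and $\sigma_c(t)=ct$ if $t<0$. Put $\mathcal F_+=\{\sigma_c\mid c\in(0,1)\}$, and fix $\alpha\in(0,1)\cup(1,\infty)$ throughout.

An FNN with activations in $\mathcal A$ alternates affine maps with layers that apply a member of $\mathcal A$ to each coordinate. Its *width* is the largest dimension that occurs, including input and output. A map $f$ is *represented at width $w$ with $\mathcal A$* if, on each compact subset of its domain, it equals such a network of width at most $w$.

**Definition 2.** A continuous map on $\mathbb R^n$ is *PL* if it is affine on each of finitely many convex polyhedra that cover $\mathbb R^n$. The PL bijections of $\mathbb R^d$ form the group $\mathrm{PL}(d)$. Unless another domain is named, a *PL embedding* is an injective restriction of a PL map to a nonempty open convex set $\Omega$. A set is *thin* if it lies in a finite union of affine hyperplanes.

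**Theorem 3.** *Let $w\in\mathbb N$, $H\in\mathrm{PL}(w)$, and let $Y\subset\mathbb R^w$ be compact and thin. There is a $\sigma_\alpha$-network $\phi$ of width $w$, with invertible weight matrices, such that $\phi=H$ on $Y$.*

**Corollary 4.** *Let $d_x<w$ and $d_y\le w$. Let $H_1,\dots,H_L\in\mathrm{PL}(w)$, and let $W_0,\dots,W_L$ be affine maps of arbitrary ranks such that*
$$f=W_L\circ H_L\circ\dots\circ W_1\circ H_1\circ W_0$$
*maps $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$. Then $f$ is represented at width $w$ with $\{\sigma_\alpha\}$.*

**Proof.** A PL image in $\mathbb R^w$ of a compact subset of $\mathbb R^{d_x}$ is compact and thin. Apply Theorem 3 to each $H_i$. ∎

Conversely, every leaky ReLU network of width $w$ has this form. So above the input dimension, nothing is gained in exact expressivity from learnable slopes. The same holds for invertible PL coupling or residual layers, however large their internal subnetworks are.

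### 2.2 Invertible networks

**Definition 5.** Let $\operatorname{Lip}(F)$ and $\mu(F)$ be the supremum and the infimum of $|F(x)-F(y)|/|x-y|$ over $x\ne y$. A map is *homogeneous* if $F(tx)=tF(x)$ for $t>0$. Between given Euclidean spaces, $\mathcal E$ denotes the closure of the homogeneous PL maps in the norm $\operatorname{Lip}$. We put
$$\mathcal U_k=\{F:\mathbb R^k\to\mathbb R^k\mid F\in\mathcal E,\ \mu(F)>0\}.$$
This set is open in $\mathcal E$, and its members are homeomorphisms by invariance of domain.

A homogeneous map $J\in\mathrm{PL}(5)$ is *exotic* if its path component in $\mathcal U_5$ contains the cone $x\mapsto|x|\varphi(x/|x|)$ over a diffeomorphism $\varphi$ of $S^4$ that is not isotopic to an orthogonal map.

For a linear subspace $V\subset\mathbb R^k$, a homogeneous map $T$ is *$V$-linear* if $T(x+v)=T(x)+T(v)$ for all $x$ and all $v\in V$. If $T$ is also a bi-Lipschitz map of $\mathbb R^k$, it induces $T/V:\mathbb R^k/V\to\mathbb R^k/T(V)$ with $\mu(T/V)\ge\mu(T)$. We identify both quotients isometrically with a Euclidean space.

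The *tangent map* $T_pf$ of a PL map is the homogeneous map with $f(p+x)=f(p)+T_pf(x)$ for small $x$. A *cross section* of a PL embedding $f:\Omega\subset\mathbb R^d\to\mathbb R^d$ is a map $T_pf/V$, where $p\in\Omega$, the subspace $V$ has codimension five, and $T_pf$ is $V$-linear.

**Theorem 6.** *A PL embedding $f:\Omega\subset\mathbb R^d\to\mathbb R^d$ is represented at width $d$ with $\mathcal F_+$ if and only if none of its cross sections is exotic.*

The LU-decomposable matrices are open and dense, so every invertible matrix is a product of two of them. On a compact set, a translation makes the activation between the two factors the identity. Theorem 6 therefore also describes the maps computed by LU-Net with variable slopes.

### 2.3 Minimal width for injective maps

**Definition 7.** Write $\iota(x)=(x,0)$. A PL embedding $e:\Omega\to\mathbb R^m$ is *locally flat* if near each point it equals $H\circ\iota$ for some $H\in\mathrm{PL}(m)$.

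**Theorem 8.** *Let $e:\Omega\subset\mathbb R^{d_x}\to\mathbb R^{d_y}$ be a PL embedding, and let $\mathcal A$ be $\{\sigma_\alpha\}$ or $\mathcal F_+$. Then $e$ is represented at width $d_y+1$ with $\mathcal A$. If $d_x<d_y$, it is represented at width $d_y$ with $\mathcal A$ if and only if it is locally flat.*

The four-dimensional Schoenflies conjecture asserts that every PL 3-sphere in $S^4$ is PL unknotted.

**Corollary 9.** *The least width that represents all PL embeddings of given dimensions is $d_y$ in the following cases, and $d_y+1$ in all others:*

1. *$d_y\ge d_x+3$;*
2. *$d_y=d_x+2$ and $d_x=1$;*
3. *$d_y=d_x+1$, and either $d_x\le3$ or the four-dimensional Schoenflies conjecture holds;*
4. *$d_y=d_x\le4$ and $\mathcal A=\mathcal F_+$.*

The failure of case 4 for $d_x\ge5$ uses the existence of an exotic diffeomorphism of $S^4$. This was announced by Gabai, Gay and Hartman (2025) and is Theorem 1.1 of the preprint of Kang, Park and Taniguchi (2026). No other statement in this paper depends on it.

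### 2.4 From approximation to exact representation

Stable PL maps are the PL counterpart of generic smooth maps. We use the term in the sense of Akhmetiev and Melikhov (2017).

**Theorem 10.** *Let $\max\{2,d_x\}\le d_y<w$ and $2w\ge2d_x+d_y+3$. For a stable PL map $f:[0,1]^{d_x}\to\mathbb R^{d_y}$ the following are equivalent.*

1. *$f$ is a uniform limit of width-$w$ networks with continuous monotone activations.*
2. *$f$ equals a $\sigma_\alpha$-network of width $w$.*
3. *There is a continuous map $\nu:\{(x,x')\mid x\ne x',\ f(x)=f(x')\}\to S^{w-d_y-1}$ with $\nu(x',x)=-\nu(x,x')$.*

## 3 Expressing piecewise linear maps with leaky ReLUs

**Definition 11.** Let $b_c(x)=(x_1,\dots,x_{d-1},\sigma_c(x_d))$. Let $G_d$ consist of all compositions of invertible affine maps and maps $b_c$, and let $G_d^\alpha$ consist of those that use only $c=\alpha$.

Both are groups, because $\sigma_c^{-1}(t)=\sigma_{1/c}(t)=-\sigma_c(-t)/c$. On a compact set, $b_c$ is a full activation layer conjugated by a translation that makes the first $d-1$ coordinates positive. Hence members of $G_d$ and $G_d^\alpha$ are represented at width $d$, with invertible weights, with $\mathcal F_+$ and $\{\sigma_\alpha\}$ respectively. Conversely, a leaky ReLU network with invertible $d\times d$ weights belongs to $G_d$. We write $t_+=\max\{t,0\}$.

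**Lemma 12.** *For every PL function $g$ on $\mathbb R^{d-1}$, the shear $(x,y)\mapsto(x,y+g(x))$ belongs to $G_d^\alpha$.*

**Proof.** For $L(x,y)=(x+yv,y)$ we have
$$Lb_\alpha L^{-1}b_\alpha^{-1}(x,y)=\bigl(x+(1-\alpha^{-1})\min\{y,0\}\,v,\ y\bigr).$$
So in any affine coordinate system, we can add any multiple of the positive part of one coordinate to another.

By induction on $r$, we can add $a\max\{0,x_1,\dots,x_r\}$ to a further coordinate $y$. Use the coordinates $u_1=x_1$ and $u_i=x_i-x_1$ for $2\le i\le r$. Add $\max\{0,u_2,\dots,u_r\}$ to $u_1$, which then equals $\max_ix_i$. Add $a(u_1)_+$ to $y$ and undo the previous step. This proves the lemma for multiples of $\max_i\ell_i$, where the $\ell_i$ are affine functions with affinely independent gradients.

These maxima span all PL functions. This is a form of the theorem of Wang and Sun (2005), and we include the argument. Adding to $g$ a large multiple of $\sum|\ell|$, taken over equations of hyperplanes that bound its pieces, makes it convex. So $g$ is a difference of two maxima of affine functions.

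Suppose the gradients in such a maximum are affinely dependent. Then there are disjoint nonempty index sets $I,J$ such that a convex combination of the $\ell_i$, $i\in I$, exceeds a convex combination of the $\ell_j$, $j\in J$, by a nonnegative constant. Thus $M=\max_{i\notin J}\ell_i$ satisfies $M\ge\min_{j\in J}\ell_j$, and
$$M=\min_{j\in J}\max\{M,\ell_j\}=\sum_{\emptyset\ne S\subset J}(-1)^{|S|+1}\max\{M,\max_{j\in S}\ell_j\}.$$
The term $S=J$ is the original maximum, and all other terms involve fewer functions. Induction finishes the proof. ∎

**Lemma 13.** *If $F(x,y)=(x,h(x,y))$, $y\in\mathbb R$, belongs to $\mathrm{PL}(d)$, then $F\in G_d$. If all slopes $\partial_yh$ are integer powers of $\alpha$, then $F\in G_d^\alpha$.*

**Proof.** After a reflection, all slopes are positive. Choose a finite hyperplane arrangement, containing $\{y=0\}$, on whose chambers $h$ is affine. Its non-vertical members are graphs of affine functions. Ordering their values pointwise gives PL functions $g_1\le\dots\le g_r$.

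By continuity of $h$, the slope $\partial_yh$ does not jump across a vertical wall. It is therefore constant below $g_1$, constant above $g_r$, and locally constant on each band $\{g_i<y<g_{i+1}\}$. If $U_1,\dots,U_s$ are the components of $\{g_i<g_{i+1}\}$, insert the PL functions $g_i+(g_{i+1}-g_i)\mathbf 1_{U_1\cup\dots\cup U_t}$ for $t<s$. After renumbering, the slope is $c_0$ below $g_1$ and a constant $c_i$ on the band above $g_i$. Put
$$B_i(x,y)=\bigl(x,\ y+(c_i/c_{i-1}-1)(y-g_i(x))_+\bigr).$$
This map is conjugate to $b_{c_i/c_{i-1}}$ by a shear and a reflection. The composition $B_1\circ\dots\circ B_r$ has slope $c_i/c_0$ on the $i$-th band. So $F$ is this composition followed by a scaling of $y$ and a shear. ∎

**Lemma 14.**

1. *If $u:\mathbb R^n\times\mathbb R^{d-n}\to\mathbb R^n$ is PL and $\sup_y\operatorname{Lip}(u(\cdot,y))<1$, then $(x,y)\mapsto(x+u(x,y),y)$ belongs to $G_d$.*
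2. *If $F\in\mathrm{PL}(d)$, $F'$ is PL and $\operatorname{Lip}(F'-F)<\mu(F)$, then $F'\circ F^{-1}\in G_d$.*

**Proof.** Let $P_i$ set all but the first $i$ coordinates to zero. By the contraction principle, $F_i(x,y)=(x+P_iu(x,y),y)$ belongs to $\mathrm{PL}(d)$. The map $F_i\circ F_{i-1}^{-1}$ changes only one coordinate, so Lemma 13 gives (1). For (2), take $u=(F'-F)\circ F^{-1}$. ∎

The next lemma reduces variable slopes to one slope without any error.

**Lemma 15.** *For $\phi\in G_d$ and a thin set $Y$, there is $\psi\in G_d^\alpha$ with $\psi=\phi$ on $Y$.*

**Proof.** PL homeomorphisms preserve thin sets, so it suffices to treat $\phi=b_c$. Choose $v$ with $v_d=1$ that is parallel to none of the hyperplanes covering $Y$. The map $x\mapsto x+(c-1)\min\{x_d,0\}v$ differs from $b_c$ by a subsequent shear. It becomes $b_c$ when $v$ replaces the last basis vector. So we may assume that $Y$ is covered by graphs of affine functions $\ell$.

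Let $g_1\le\dots\le g_r=0$ be the ordered values of $0$ and the functions $\min\{\ell,0\}$. Write $c=\theta\alpha^a+(1-\theta)\alpha^b$ with $a,b\in\mathbb Z$ and $\theta\in(0,1)$. Let $h(x,\cdot)$ be the continuous function that is the identity on $[0,\infty)$ and has the following slopes elsewhere:

- slope $1$ below $g_1(x)$;
- on each interval $[g_i(x),g_{i+1}(x)]$, slope $\alpha^a$ on the first fraction $\theta$ and slope $\alpha^b$ on the rest.

Then $h-y$ is a linear combination of terms $(g(x)-y)_+$ with $g$ PL, so $h$ is PL. Moreover $h(x,y)=\sigma_c(y)$ whenever $y\ge0$ or $y=g_i(x)$, and hence on $Y$. Apply Lemma 13. ∎

**Lemma 16.** *Let $\mathcal G$ be a group with $G_m\subset\mathcal G\subset\mathrm{PL}(m)$, and let $e:\Omega\subset\mathbb R^n\to\mathbb R^m$ be a PL embedding. Suppose $\Omega$ is covered by open sets $U\subset\Omega$ on which $e=F_U\circ\iota$ with $F_U\in\mathcal G$. Then for each compact $K\subset\Omega$ there is $F\in\mathcal G$ with $e=F\circ\iota$ on $K$.*

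**Proof.** We may assume that $K$ is convex and contains $0$. Triangulate $\mathbb R^n$ finely. Let $v_1,\dots,v_N$ be the vertices of the simplices that meet $K$, with hat functions $\psi_i$ and closed stars $S_i$. If the mesh is small enough, each $S_i$ lies in a member $U_i$ of the cover. Put $K'=\bigcup S_i$ and
$$s_i=\mathrm{id}-\epsilon\sum_{j\le i}\psi_jv_j,\qquad r_i=s_{i-1}^{-1}\circ s_i=\mathrm{id}+u_i .$$
For small $\epsilon$ these are PL homeomorphisms. The map $u_i$ vanishes outside $S_i$, and both $\operatorname{Lip}(u_i)$ and $a_i=\sup|u_i|$ are $O(\epsilon)$.

Let $\hat u_i(x,y)$ be obtained by clipping each coordinate of $u_i(x)$ to absolute value at most $(a_i-\|y\|_1)_+$. By Lemma 14, the map $\hat r_i(x,y)=(x+\hat u_i(x,y),y)$ lies in $G_m$. So $R_i=F_{U_i}\hat r_iF_{U_i}^{-1}\in\mathcal G$.

We have $R_i\circ e=e\circ r_i$ on $U_i$. This also holds on $K'\setminus U_i$ for small $\epsilon$, since the support of $R_i$ shrinks into the set $e(S_i)$, which is disjoint from the compact set $e(K'\setminus U_i)$. Each $r_i$ preserves $K'$. Thus $R=R_1\cdots R_N$ satisfies $R\circ e=e\circ s_N$ on $K'$.

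On $K$ we have $s_N(x)=(1-\epsilon)x$. For large $l$, the set $(1-\epsilon)^lK$ lies in one member $U$ of the cover. Hence $e=R^{-l}\circ F_U\circ(1-\epsilon)^l\iota$ on $K$. ∎

## 4 Smoothing homogeneous maps in the Lipschitz norm

We use the following classical results.

- **(T1)** For $c\le4$, the inclusion $O(c)\to\mathrm{Diff}(S^{c-1})$ is a weak homotopy equivalence (Smale, 1959; Hatcher, 1983).
- **(T2)** Every diffeomorphism of $S^5$ is isotopic to an orthogonal map (Cerf, 1970; Kervaire and Milnor, 1963).
- **(T3)** Let $c\ge7$. A diffeomorphism of $S^{c-1}$ that extends to a diffeomorphism of the ball is isotopic to an orthogonal map. Every orientation-preserving diffeomorphism of $S^{c-1}$ is isotopic to a *twist*. A twist is the identity near the poles and acts on the successive spheres of latitude by a smooth loop in $\mathrm{Diff}(S^{c-2})$. Both statements follow from the pseudo-isotopy theorem of Cerf (1970); the second is the surjectivity of the first Gromoll map.
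- **(T4)** Let $\varphi$ be a diffeomorphism of the 4-ball $D$ that is the identity near $\partial D$. There is a diffeomorphism of $D\times[1,2]$ that equals $\varphi\times\mathrm{id}$ near $D\times\{1\}$ and is the identity near $\partial D\times[1,2]$ and near $D\times\{2\}$. This is the statement $\Gamma_5=0$ (Smale, 1962; Kervaire and Milnor, 1963).
- **(T5)** A continuous map that is smooth on each simplex of a finite complex is the uniform limit, together with its first derivatives, of its linear interpolants on suitable subdivisions (Whitehead; see Munkres, 1966, §9).

**Lemma 17.**

1. *$\mathcal E$ is closed under composition with linear maps. A homogeneous map belongs to $\mathcal E$ if near each nonzero point it is smooth or agrees with a member of $\mathcal E$.*
2. *If PL maps $F,F'$ lie in one component of $\mathcal U_k$, then $F'\circ F^{-1}\in G_k$.*
3. *A homogeneous $F\in\mathrm{PL}(k)$ belongs to $G_k$ if and only if its component contains a linear map.*

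**Proof.** (1) The first claim is clear. By (T5) on the boundary of a cube, $\mathcal E$ contains the homogeneous maps that are smooth, away from $0$, on each cone of a fan. Multiplication by a smooth function of $x/|x|$ is bounded in the norm $\operatorname{Lip}$, so it preserves $\mathcal E$. Now use a partition of unity on the sphere.

(2) Approximate a path from $F$ to $F'$ by a polygonal path with PL vertices. Subdivide it finely and apply Lemma 14(2).

(3) One direction follows from (2). Let $F\in G_k$. Taking tangent maps at $0$ writes $F$ as a product of linear maps and maps $b_c$. If $F=L\circ b_c\circ F'$ with $L$ linear, then $F$ depends affinely on $c$. Moving $c$ to $1$ removes this factor along a path in $\mathcal U_k$. Repeat. ∎

Let $T$ be a homogeneous, bi-Lipschitz and $V$-linear map of $\mathbb R^k$. After composition with a linear automorphism it has the form
$$T(v,z)=(v+g(z),J(z)),\qquad v\in V,\ z\in V^\perp, \tag{1}$$
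where $J$ equals $T/V$ up to linear isomorphisms. Conversely, (1) is bi-Lipschitz whenever $g$ is Lipschitz and $J$ is bi-Lipschitz.

**Definition 18.** Let $\mathcal D(V)$ be the set of such maps $T$ that are smooth outside $V$. A *deformation* of $T\in\mathcal D(V)$ is a family $\tau_t\in\mathcal D(V)$, $t\in[0,1]$, that is jointly smooth in $t$ and $x\notin V$, with $\tau_0=T$ and $\tau_t|_V=T|_V$. We call $T$ *standard* if it has a deformation that ends in a linear map.

In (1), we can shrink $g$ to zero and deform $|J|$ to $1$ on the unit sphere. So the maps in $\mathcal D(V)$ with a given restriction to $V$ form a space homotopy equivalent to $\mathrm{Diff}(S^{c-1})$, where $c=\operatorname{codim}V$. The linear ones correspond to $O(c)$. In particular, $T$ is standard exactly when the diffeomorphism $\hat J=J/|J|$ of $S^{c-1}$ is isotopic to an orthogonal map. By (T1) and (T2), this always holds if $c\le4$ or $c=6$.

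Fix a complete simplicial fan in $\mathbb R^k$. For a cone $A$ with generators $v_1,\dots,v_j$ and span $V_A$, write $x=\sum s_iv_i+z$ with $z\perp V_A$, and put
$$N_A(\eta)=\{x: |z|<\eta s_i\text{ for all }i\}.$$
For the zero cone this is all of $\mathbb R^k$.

If neither of $A,B$ is a face of the other, then $N_A(\eta)$ and $N_B(\eta)$ are disjoint for small $\eta$. Indeed, the coordinates of a point with respect to the generators of the fan are Lipschitz functions. On $N_A(\eta)$ they equal $s_i+O(|z|)$ for generators of $A$, and $O(|z|)$ for all others. So each of the former exceeds each of the latter, and this cannot hold for both $A$ and $B$.

**Definition 19.** A map $F\in\mathcal U_k$ has *level $j$* if the following hold.

- It is smooth outside the union of the cones of dimension at most $j$.
- For each such cone $A$, it agrees on some $N_A(\eta)$ with a $V_A$-linear homogeneous map $T_A$.

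For $p$ in the relative interior of $A$, we have
$$T_A(x)=F(x+Rp)-F(Rp)\quad\text{for all large }R, \tag{2}$$
locally uniformly in $x$. Hence $\mu(T_A)\ge\mu(F)$, and passing from $F$ to $T_A$ does not increase distances in the norm $\operatorname{Lip}$. The tangent maps at $p$ of PL approximants of $F$ converge to $T_A$, so $T_A\in\mathcal U_k$. If $\dim A=j$, then $T_A\in\mathcal D(V_A)$.

A homeomorphism that is linear on each cone has level $k-1$. A map of level $j\ge1$ has level $j-1$ if $T_A$ is linear for every $j$-dimensional cone $A$.

**Lemma 20 (move along a cone).** *Let $F$ have level $j$, where $1\le j<k$. Let $\dim A=j$, and let $\tau_t$ be a deformation of $T_A$. Put $\delta_t=\tau_t-\tau_0$, which depends only on $z$. Choose a smooth nondecreasing function $\kappa$ with*
$$\kappa(r)=0\ \text{ for }r\le1/\eta,\qquad\kappa(r)=1\ \text{ for large }r,\qquad r\kappa'(r)\le\eta .$$
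*Define $h_\theta=0$ where $z=0$, and otherwise*
$$h_\theta(x)=\delta_{\theta\Lambda(x)}(z),\qquad\Lambda(x)=\prod_{i=1}^j\kappa(s_i/|z|). \tag{3}$$
*For small $\eta$, the maps $F_\theta=F+h_\theta$, $\theta\in[0,1]$, form a path in $\mathcal U_k$ of maps of level $j$. For cones $B$ of dimension at most $j$:*

1. *If $B$ is not a face of $A$, then $T_B$ is unchanged.*
2. *If $B$ is a face of $A$, then $T_B$ changes by adding (3) with the factors for the generators of $B$ omitted. In particular, $T_A$ becomes $\tau_\theta$.*

*Moreover, $\operatorname{Lip}(h_\theta)\le\max_t\operatorname{Lip}(\delta_t)+O(\eta)$.*

**Proof.** The function $\kappa$ exists because $\int^\infty dr/r$ diverges. The map $h_\theta$ is continuous and homogeneous. It is smooth outside $A$ and vanishes outside $N_A(2\eta)$, and we may assume $F=T_A$ on that set.

We have $|z||\nabla\Lambda|=O(\eta)$ and $|\partial_t\delta_t(z)|=O(|z|)$. So for $z\ne0$,
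$$Dh_\theta(x)=(D\delta_t)(x)\big|_{t=\theta\Lambda(x)}+O(\eta).$$
This gives the Lipschitz bound. The same estimates show that $Dh_\theta$ is continuous in $\theta$, uniformly in $x$.

Almost everywhere, $DF_\theta$ equals $DF$ or is within $O(\eta)$ of some $D\tau_t$. For small $\eta$, its least singular value is therefore at least some $\mu_0>0$, independent of $\theta$. If $\mu(F_\theta)>0$, then $F_\theta^{-1}$ is Lipschitz with derivative at most $1/\mu_0$ almost everywhere, so $\mu(F_\theta)\ge\mu_0$. Since $\mu(F_\theta)$ is continuous in $\theta$ and positive at $\theta=0$, it is always at least $\mu_0$.

We show $h_\theta\in\mathcal E$ by induction on the number of factors, viewing (3) as a function of $z$ and the variables $s_i$ that occur. It is smooth where $z\ne0$. Near a nonzero point with $z=0$, some $s_i$ is nonzero, and its factor is identically $0$ or $1$. There the function is zero or has fewer factors. So Lemma 17(1) applies.

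Statement (1) follows from the disjointness of $N_A$ and $N_B$. If $B$ is a face of $A$ and $\eta'$ is small, the ratios $s_i/|z|$ for the generators of $B$ are so large on $N_B(\eta')$ that their factors equal $1$. The remaining expression is invariant under translation by $V_B$ and vanishes on $V_B$. This gives (2) and shows that $F_\theta$ has level $j$. ∎

**Proposition 21.** *Every component of $\mathcal U_5$ contains the cone over a diffeomorphism of $S^4$, and this diffeomorphism is unique up to isotopy. Hence a homogeneous $J\in\mathrm{PL}(5)$ is exotic if and only if $J\notin G_5$.*

**Proof.** **(Existence.)** Each component contains a PL map, which has level $4$ for some fan. At levels $j=4,3,2,1$, every $T_A$ with $\dim A=j$ is standard, so moves make it linear. We reach a map in $\mathcal D(\{0\})$, which deforms to a cone.

**(Uniqueness.)** Let the cones $\Phi_0,\Phi_1$ lie in one component. Choose $\epsilon>0$ with $81\epsilon<\mu(\Phi_b)$ for $b=0,1$. There is a polygonal path $F^b$, $b\in[0,1]$, of PL maps in $\mathcal U_5$ on a common fan, with $\operatorname{Lip}(F^b-\Phi_b)<\epsilon$ for $b=0,1$. We descend through $j=4,\dots,0$ and maintain three properties:

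- All $F^b$ have level $j$, with common sets $N_A(\eta)$.
- The path is continuous in the norm $\operatorname{Lip}$, and in the local $C^\infty$ topology outside the cones of dimension at most $j$.
- $\operatorname{Lip}(F^b-\Phi_b)<\epsilon_j:=3^{4-j}\epsilon$ for $b=0,1$.

Let $\dim A=j\ge1$, and let $p$ lie in the relative interior of $A$. By (2), $T_A^b$ is a continuous path in $\mathcal D(V_A)$. For $b=0,1$, let $L^b$ be the linear map that equals $T_A^b$ on $V_A$ and $D\Phi_b(p)$ on $V_A^\perp$.

The difference $T_A^b-D\Phi_b(p)$ has norm less than $\epsilon_j$. Composing it with the orthogonal projections onto $V_A$ and $V_A^\perp$ gives $L^b-D\Phi_b(p)$ and $T_A^b-L^b$, so these also have norm less than $\epsilon_j$. As $\epsilon_j<\mu(\Phi_b)$, the segment from $T_A^b$ to $L^b$ is a deformation.

Normalize the restrictions to $V_A$ by linear automorphisms that depend continuously on $b$. By (T1), the path from $L^0$ through the maps $T_A^b$ to $L^1$ is homotopic, with fixed ends, to a path of linear maps. Undoing the normalization gives a continuous family $\tau_t^b$ with $\tau_0^b=T_A^b$, with $\tau_1^b$ linear, and with $\tau^b_t|_{V_A}$ independent of $t$. For $b=0,1$ it runs along the segments. To make it smooth in $t$, replace it by $\sum_i\chi_i(t)\tau^b_{t_i}$, where $(\chi_i)$ is a fine partition of unity that preserves the values at $t=0,1$.

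Perform these moves for all $j$-dimensional cones, with one small $\eta$ for all $b$. This is possible by compactness. The sets $N_A(2\eta)$ are disjoint, so for $b=0,1$ the total change has norm at most $\epsilon_j+O(\eta)<2\epsilon_j$. The three properties now hold for $j-1$.

At level $0$ we have a path in $\mathcal D(\{0\})$ whose ends are within $81\epsilon$ of $\Phi_0$ and $\Phi_1$. Two segments extend it to a path from $\Phi_0$ to $\Phi_1$ in $\mathcal D(\{0\})$, which gives the isotopy. The last assertion follows from Lemma 17(3). ∎

## 5 Codimension five is the only obstruction

In codimension at least seven, the maps $T_A$ need not be standard. The first lemma corrects one of them at the expense of its neighbors. The second shows that a non-standard one cannot be alone around a face.

**Lemma 22.** *Let $k-j\ge7$. Let $F$ have level $j+1$, with $T_B$ linear whenever $\dim B=j+1$. Let $A$ be a facet of a cone $B$ of dimension $j+1$. Some move along $B$ makes $T_A$ standard and ends with $T_B$ unchanged.*

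**Proof.** Use the coordinates of $B$, and let $s$ be the coordinate of the generator that is not in $A$. Then $(s,z)$ are linear coordinates on $\mathbb R^k/V_A$. For a smooth loop $\gamma_t$ in $\mathrm{Diff}(S^{k-j-2})$ based at the identity, take the deformation
$$\tau_t(x)=T_B\bigl(x-z+|z|\gamma_t(z/|z|)\bigr).$$
By (2), $T_A=T_B$ on $\{|z|<2\eta s\}$ for small $\eta$. So by Lemma 20(2), the move replaces $T_A$ by $T_A\circ\Gamma$, where
$$\Gamma(x)=x-z+|z|\gamma_{\kappa(s/|z|)}(z/|z|).$$
In the coordinates $(s,z)$, the map $\Gamma/V_A$ is the cone over the twist by $\gamma$. By (T3), this twist can be chosen in any orientation-preserving isotopy class. Choose it to cancel the class of $T_A/V_A$ up to an orthogonal map. ∎

**Lemma 23.** *Let $j\ge1$ and $c=k-j\ge7$, and let $F$ have level $j$. Let $B$ be a facet of a $j$-dimensional cone $A$. If $T_{A'}$ is linear for every other $j$-dimensional cone $A'\supset B$, then $T_A$ is standard.*

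**Proof.** By (2), $\Phi=T_B/V_B$ is a homogeneous bi-Lipschitz map of $\mathbb R^{c+1}$ that is smooth outside the ray given by $A$. Near the open ray it equals $T_A/V_B$. After linear changes of coordinates, it has there the form $(s,z)\mapsto(s+g(z),J(z))$, $s>0$, where $J$ represents $T_A/V_A$.

Thus $\Phi/|\Phi|$ is a homeomorphism of $S^c$ that fixes the pole $(1,0)$ and is a diffeomorphism elsewhere. Near the pole, it maps the meridian with direction $u$ into the meridian with direction $\hat J(u)$.

Stereographic projection from the pole gives a diffeomorphism $\psi$ of $\mathbb R^c$ such that $\psi(x)$ lies on the ray through $\hat J(x/|x|)$ for large $|x|$. The image of a large round sphere is therefore a smooth radial graph. Compose $\psi$ with a ray-preserving diffeomorphism that carries this graph to the same round sphere. The result is a diffeomorphism of the ball that extends $\hat J$. By (T3), $T_A$ is standard. ∎

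**Proposition 24.** *A homogeneous $F\in\mathrm{PL}(k)$ belongs to $G_k$ if and only if it has no exotic cross section.*

**Proof.** **(Necessity.)** Let $F\in G_k$, and let $T=T_pF$ be $V$-linear with $\operatorname{codim}V=5$. Write $T$ as a product of linear maps and maps $b_c$. By shrinking repeatedly, we find a nonempty relatively open set $O\subset V$ with two properties. Every partial product is linear on $O$. Before each factor $b_c$, the image of $O$ either lies in $\{x_k=0\}$ or misses it.

For $q\in O$, the map $T=T_qT$ is the product of the tangent maps of the factors. Each of these is linear, or equals $b_c$ while the current image of $V$ lies in $\{x_k=0\}$. In the second case it induces $b_c$ on the quotient, up to linear isomorphisms. Hence $T/V\in G_5$, and Proposition 21 applies.

**(Sufficiency.)** Choose linear forms $\ell_i$, including the coordinates, such that $F$ is linear on the chambers of their kernels. These chambers are the cones over the facets of the polytope $\{\sum|\ell_i|\le1\}$. Stellar subdivisions give a simplicial fan that is still the fan over the faces of a polytope. It is shellable (Bruggesser and Mani, 1971). This means that the maximal cones have an order $\Delta_1,\Delta_2,\dots$ such that the faces of $\Delta_i$ lying in no earlier $\Delta_{i'}$ are exactly those that contain a certain face $R_i$.

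The *index* of a cone is the first $i$ for which it lies in $\Delta_i$. Whenever $R_i\ne\Delta_i$, choose a generator $v_i$ of $\Delta_i$ outside $R_i$. Call a non-maximal cone of index $i$ *upper* if it contains $v_i$, and *lower* otherwise.

We descend through the levels $j=k-1,\dots,0$, and at each level make $T_A$ linear for all $j$-dimensional cones $A$. If $T_A$ is standard, one move does this and leaves the other $j$-dimensional cones unaffected. At level $0$, the deformation itself takes the place of the move. Put $c=k-j$.

*Case $c\le4$ or $c=6$.* Every $T_A$ is standard.

*Case $c=5$.* The previous moves do not change $T_A$ on $V_A$. They give a path in $\mathcal U_5$ from a cross section of the original map to the current $T_A/V_A$. That cross section is not exotic, so $T_A$ is standard.

*Case $c\ge7$.* The current map still has level $j+1$, with $T_B$ linear for $\dim B=j+1$. Go through the lower $j$-dimensional cones $A$ in order of decreasing index $i$. Apply Lemma 22 to the cone $B$ generated by $A$ and $v_i$. The other facets of $B$ contain $v_i$, so each has index less than $i$ or is upper. Hence no lower cone treated earlier is disturbed. Afterwards all lower $j$-dimensional cones have standard $T_A$, and we make these maps linear by moves.

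Now go through the upper $j$-dimensional cones $A$ in order of decreasing index $i$. Let $B$ be the facet of $A$ opposite $v_i$. It contains $R_i$, so it has index $i$. Any other $j$-dimensional cone $A'\supset B$ has index at least $i$ and does not contain $v_i$. So $A'$ is lower or has larger index, and in both cases $T_{A'}$ is already linear. By Lemma 23, $T_A$ is standard, and a move makes it linear.

At the end, $F$ has been joined in $\mathcal U_k$ to a linear map. Lemma 17(3) gives $F\in G_k$. ∎

**Proof of Theorem 6.** Every tangent map $T_pf$ belongs to $\mathrm{PL}(d)$. Since $T_q(T_pf)=T_{p+\epsilon q}f$ for small $\epsilon>0$, the cross sections of $f$ are exactly those of its tangent maps.

If none is exotic, then $f$ agrees near each point with a member of $G_d$, by Proposition 24. Lemma 16 gives a member of $G_d$ on each compact set.

Conversely, suppose $f$ agrees near $p$ with a network of width $d$. As $f$ is open, all weight matrices are invertible $d\times d$ matrices. So $T_pf\in G_d$, and Proposition 24 applies. ∎

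## 6 Removing the obstruction off a thin set

We cancel each exotic cross section by a correction that moves only points inside an adjacent full-dimensional simplex.

**Lemma 25.** *For every homogeneous $J\in\mathrm{PL}(5)$ there is $q\in\mathrm{PL}(5)$ such that:*

1. *$q(0)=0$, and $q$ is the identity outside a compact subset $S$ of $\{0\}\cup(0,\infty)^5$;*
2. *$J\circ(T_0q)^{-1}\in G_5$;*
3. *$T_yq\in G_5$ for all $y\ne0$.*

**Proof.** After composing $J$ with a reflection, we may assume that it preserves orientation. Choose a full-dimensional closed polyhedral cone $C\subset\{0\}\cup(0,\infty)^5$ and a closed 4-ball $D\subset S^4$ in its interior. By Proposition 21 and the disc theorem, the component of $J$ contains the cone $\Phi$ over a diffeomorphism $\varphi$ supported in the interior of $D$.

Use the diffeomorphism of (T4) in polar coordinates on $1\le|x|\le2$. This gives a bi-Lipschitz homeomorphism $q_0$ that equals $\Phi$ on the unit ball, is smooth outside $0$, and is the identity outside $C\cap\{|x|\le2\}$.

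Write $q_0-\mathrm{id}=\chi\cdot(\Phi-\mathrm{id})+r$, where $\chi$ is a smooth cutoff equal to $1$ near $0$ and $r$ is smooth. By (T5), replace $\Phi-\mathrm{id}$ by a close homogeneous PL map supported in $C$. The resulting sum is smooth on the simplices of a triangulation compatible with $C$. Interpolating once more by (T5) gives a PL map $q$ that satisfies (1) and $\operatorname{Lip}(q-q_0)<\mu(q_0)$. In particular, $q\in\mathrm{PL}(5)$.

Then $\operatorname{Lip}(T_0q-\Phi)<\mu(\Phi)$, so $T_0q$ lies in the component of $J$. Lemma 17(2) gives (2). For $y\ne0$ we have $\operatorname{Lip}(T_yq-Dq_0(y))<\mu(Dq_0(y))$, and Lemma 14(2) gives (3). ∎

**Proof of Theorem 3.** By Lemma 15, it suffices to find a member of $G_w$ that agrees with $H$ on $Y$. If $w\le4$ there are no cross sections, and Proposition 24 and Lemma 16 provide one. Let $w\ge5$.

**(1.) The correction.** Let $\Omega$ be an open cube that contains $Y$. Triangulate its closure so that $H$ is affine on each simplex and $Y$ lies in the $(w-1)$-skeleton.

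Let $A$ be a simplex of dimension $w-5$ whose relative interior lies in $\Omega$, and choose a $w$-simplex $\Delta\supset A$. Use affine coordinates $(s,z)$, where $s$ is an affine retraction onto the affine hull of $A$, and $z\in\mathbb R^5$ consists of the barycentric coordinates of the five other vertices of $\Delta$.

Along the relative interior of $A$, the tangent map of $H$ is constant. Up to a linear automorphism, it has the form (1) with some $J_A\in\mathrm{PL}(5)$. Take $q$ and $S$ from Lemma 25 for $J_A$. Let $\omega(s)$ be $\eta$ times the positive part of the least barycentric coordinate of $s$ in $A$, and put
$$Q_A(s,z)=\bigl(s,\ \omega(s)\,q^{-1}(z/\omega(s))\bigr)\quad\text{if }\omega(s)>0,$$
and $Q_A(s,z)=(s,z)$ otherwise.

The map $(\omega,z)\mapsto\omega q^{-1}(z/\omega)$ extends to a PL map on $\{\omega\ge0\}$ that equals $z$ at $\omega=0$. So $Q_A\in\mathrm{PL}(w)$. For small $\eta$, its support lies in $\{s\in A,\ z\in\omega(s)S\}\subset A\cup\operatorname{int}\Delta$, and it fixes $A$ pointwise.

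Let $Q$ be the composition of all $Q_A$, in any order, and put $H'=H\circ Q$. Each $Q_A$ fixes the $(w-1)$-skeleton, so $H'=H$ on $Y$.

**(2.) Points outside the $(w-5)$-skeleton.** Near a point $(s_0,z_0)\notin A$ with $\omega(s_0)=0$, the map $Q_A$ is the identity. If $\omega(s_0)>0$, put $y=z_0/\omega(s_0)\ne0$. Near that point, the second component of $Q_A$ is
$$\omega(s)q^{-1}(y)+(T_yq^{-1})\bigl(z-\omega(s)y\bigr).$$
So $Q_A$ is locally a product of shears and the map $\mathrm{id}\times T_yq^{-1}\in G_w$.

At a point of $\Omega$ outside the $(w-5)$-skeleton, the tangent map of $H$ has the form (1) with $J$ of dimension at most four. It belongs to $G_w$ by Proposition 24 and Lemma 12. The maps $Q_A$ preserve the set of these points. Hence $T_pH'\in G_w$ at each of them.

**(3.) Points in the relative interior of $A$.** Near such a point $p$, the other corrections are the identity, and $Q_A=\mathrm{id}\times(T_0q)^{-1}$. So $T_pH'$ has the form (1) with $J=J_A\circ(T_0q)^{-1}\in G_5$. Again $T_pH'\in G_w$.

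**(4.) Conclusion.** We have shown that $T_pH'\in G_w$ for all $p\in\Omega$ outside the $(w-6)$-skeleton. Now let $p\in\Omega$ be arbitrary, and let $T_pH'$ be $V$-linear with $\operatorname{codim}V=5$. The tangent map is the same at all nearby points of $p+V$, and some of these lie outside the $(w-6)$-skeleton. So $T_pH'\in G_w$, and $T_pH'/V$ is not exotic.

Thus $H'|_\Omega$ has no exotic cross section. By Proposition 24 and Lemma 16, it agrees on $Y$ with a member of $G_w$. ∎

## 7 Minimal width for embeddings and stable maps

We use four facts about PL sphere pairs $(S^q,S^r)$; see Rourke and Sanderson (1972) for background.

- **(P1)** The pair is unknotted if $q-r\ge3$. Likewise, an injective PL map of a closed cube into $\mathbb R^w$ in codimension at least three has the form $H\circ\iota$ with $H\in\mathrm{PL}(w)$ (Zeeman, 1963).
- **(P2)** If $q-r=1$, the pair is unknotted when $q\le3$, and when it is locally flat and $q\ge5$.
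- **(P3)** If $q-r=1$ and the pair is topologically locally flat, it is topologically unknotted (Brown, 1960, 1962).
- **(P4)** If $q-r=2$, $q\ge5$, the pair is locally flat, and the complement is homotopy equivalent to a circle, then the pair is unknotted (Levine, 1965; Wall, 1970, §16).

For a PL embedding $e:\Omega\subset\mathbb R^n\to\mathbb R^m$, the image of $T_pe$ is the cone over a sphere pair $(S^{m-1},S^{n-1})$, called the *link* at $p$. Every sphere pair occurs as a link. A locally flat embedding has unknotted links.

Conversely, suppose the link at $p$ is unknotted. Coning gives $H\in\mathrm{PL}(m)$ that carries $\mathbb R^n\times\{0\}$ onto the image of $T_pe$. The remaining reparametrization of $\mathbb R^n$ extends to $\mathbb R^m$ as a product with the identity. So $e$ is locally flat at $p$.

**Lemma 26.** *For every PL embedding $e:\Omega\subset\mathbb R^n\to\mathbb R^m$, the embedding $(e,0)$ into $\mathbb R^{m+1}$ is locally flat.*

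**Proof.** If $m=n$, use $T_pe\times\mathrm{id}$. If $m\ge n+2$, use (P1).

For $m=n+1$, we show by induction on $q$ that every PL pair $(S^q,S^{q-1})$ is topologically unknotted, and becomes PL unknotted when $S^q$ is included in $S^{q+1}$. For $q\le3$ this follows from (P2). For $q\ge4$, apply the induction hypothesis to the links. It shows that $(S^q,S^{q-1})$ is topologically locally flat and that $(S^{q+1},S^{q-1})$ is PL locally flat. By (P3), the first pair is topologically unknotted. So the complement of the second is homotopy equivalent to a circle, and (P4) applies. ∎

**Proof of Theorem 8.** Suppose $d_x<d_y$ and $e$ is locally flat. By Lemma 16 with $\mathcal G=\mathrm{PL}(d_y)$, it has the form $H\circ\iota$ on each compact set. By Corollary 4, it is represented at width $d_y$. For an arbitrary PL embedding $e$, apply this to $(e,0)$, using Lemma 26, and drop the last output. This gives width $d_y+1$.

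Conversely, let $d_x<d_y$, and suppose $e$ agrees near $p$ with a leaky ReLU network of width $d_y$. Pad all hidden layers to $d_y$ neurons. If every affine map after the first is invertible, then $e=H\circ\iota$ near $p$. Otherwise, split the network after the last singular affine map. This gives $e=H\circ e'$ with $H\in\mathrm{PL}(d_y)$, where $e'$ is injective near $p$ and takes values in a hyperplane. By Lemma 26, $e'$ is locally flat, and so is $e$. ∎

**Proof of Corollary 9.** For $d_x<d_y$, Theorem 8 shows that width $d_y$ suffices exactly when all PL pairs $(S^{d_y-1},S^{d_x-1})$ are unknotted. The suspension of a knotted pair is knotted, since the original pair is one of its links.

In codimension at least three, apply (P1). In codimension two, $(S^2,S^0)$ is unknotted, while the trefoil and its suspensions give knotted pairs for all $d_x\ge2$.

In codimension one, (P2) covers $d_x\le3$. If the four-dimensional conjecture holds, induction on links and (P2) show that all higher pairs are unknotted. If it fails, suspensions of a counterexample give knotted pairs for all $d_x\ge4$.

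Now let $d_x=d_y=d$. The Jacobian determinants of the pieces of a member of $G_d^\alpha$ have ratios in $\alpha^{\mathbb Z}$. So for $c\notin\alpha^{\mathbb Z}$, the map $b_c$ is not represented at width $d$ with $\{\sigma_\alpha\}$.

For $\mathcal F_+$, use Theorem 6. There are no cross sections if $d\le4$. By Kang et al. (2026), some orientation-preserving diffeomorphism of $S^4$ is not isotopic to the identity. A close PL approximation $J$ of its cone is exotic, and $J\times\mathrm{id}$ has an exotic cross section for every $d\ge5$. ∎

**Proof of Theorem 10.** Put $n=d_x$, $m=d_y$ and $k=w-m$. We use two results stated by Akhmetiev and Melikhov (2017). Let $f$ be a stable PL map from a compact $n$-dimensional polyhedron to $\mathbb R^m$, with $m\ge n$. Say that $f$ *lifts* if $(f,u)$ is injective for some PL map $u$ into $\mathbb R^k$.

- If $2n-m\le2k-3$, then $f$ lifts if and only if $(f,0)$ is a uniform limit of injective PL maps into $\mathbb R^{m+k}$ (their Theorem 2).
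- If $2(m+k)\ge3(n+1)$, then $f$ lifts if and only if condition (3) holds (their Theorem 2.1, due to Melikhov).

Our hypotheses imply both inequalities, and also $w\ge n+3$.

Assume (1). Pad all layers of an approximating network, including the output, to dimension $w$. Replace its activations by close strictly monotone PL functions, and its matrices by close matrices of full rank. This gives an injective PL map $(g,u)$ with $g$ close to $f$. Scaling $u$ down shows that $(f,0)$ is a limit of injective PL maps. So $f$ lifts.

If $f$ lifts, then $(f,u)=H\circ\iota$ by (P1), and Corollary 4 gives (2). Clearly (2) implies (1). Thus (1), (2) and (3) are all equivalent to the existence of a lift. ∎

## 8 Conclusion and outlook

Above the input dimension, one fixed leaky ReLU has the exact expressive power of all invertible PL layers of the same width. At the input dimension, invertible networks with variable slopes miss precisely the maps with an exotic cross section. Together these results determine the exact minimal width of every PL embedding of an open convex set.

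Three questions remain. The proofs give no bound on the depth, because they use isotopies whose complexity we do not control. At width $d_x$ with one fixed slope, we have necessary conditions but no characterization. Finally, Corollary 4 turns exact representation of non-injective maps into a topological problem, which we have solved only for stable maps in the range of Theorem 10.

## References

- P. M. Akhmetiev and S. A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.
- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- R. H. Bing and M. Starbird. Linear isotopies in $E^3$. *Trans. Amer. Math. Soc.* 237, 1978.
- E. D. Bloch, R. Connelly and D. W. Henderson. The space of simplexwise linear homeomorphisms of a convex 2-disk. *Topology* 23, 1984.
- M. Brown. A proof of the generalized Schoenflies theorem. *Bull. Amer. Math. Soc.* 66, 1960.
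- M. Brown. Locally flat imbeddings of topological manifolds. *Ann. of Math.* 75, 1962.
- H. Bruggesser and P. Mani. Shellable decompositions of cells and spheres. *Math. Scand.* 29, 1971.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- S. S. Cairns. Deformations of plane rectilinear complexes. *Amer. Math. Monthly* 51, 1944.
- J. Cerf. La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie. *Publ. Math. IHÉS* 39, 1970.
- R. Chan, S. Penquitt and H. Gottschalk. LU-Net: Invertible neural networks based on matrix factorization. *IJCNN*, 2023.
- B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
- R. DeVore, B. Hanin and G. Petrova. Neural network approximation. *Acta Numerica* 30, 2021.
- Y. Duan, L. Li, G. Ji and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. *J. Sci. Comput.*, 2024.
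- D. B. A. Epstein. The simplicity of certain groups of homeomorphisms. *Compositio Math.* 22, 1970.
- D. Gabai, D. Gay and D. Hartman. Pseudo-isotopy and diffeomorphisms of the 4-sphere I: Loops of spheres. arXiv:2505.12088, 2025.
- B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics* 7, 2019.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- A. Hatcher. A proof of the Smale conjecture. *Ann. of Math.* 117, 1983.
- C.-W. Ho. Deforming p.l. homeomorphisms on a convex 2-disk. *Bull. Amer. Math. Soc.* 81, 1975.
- G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
- S. Kang, J. Park and M. Taniguchi. Exotic diffeomorphisms and psc metrics on the 4-sphere. arXiv:2611.37808, 2026.
- M. Kervaire and J. Milnor. Groups of homotopy spheres I. *Ann. of Math.* 77, 1963.
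- N. H. Kuiper. On the smoothings of triangulated and combinatorial manifolds. In *Differential and Combinatorial Topology*, Princeton, 1965.
- J. Levine. Unknotting spheres in codimension two. *Topology* 4, 1965.
- J. Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. *Ann. of Math.* 72, 1960.
- J. Munkres. *Elementary Differential Topology*. Princeton, 1966.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- D. Rochau, R. Chan and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
- C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
- S. Smale. Diffeomorphisms of the 2-sphere. *Proc. Amer. Math. Soc.* 10, 1959.
- S. Smale. On the structure of manifolds. *Amer. J. Math.* 84, 1962.
- C. T. C. Wall. *Surgery on Compact Manifolds*. Academic Press, 1970.
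- S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Trans. Inform. Theory* 51, 2005.
- E. C. Zeeman. Unknotting combinatorial balls. *Ann. of Math.* 78, 1963.
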